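# Logarithmic Regret on Every Instance of Episodic Continuous-Time MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic continuous-time Markov decision process (MDP), the best action changes as the deadline approaches, and at each change the gap between two actions passes through zero. Gap-dependent regret bounds are therefore vacuous. For finite state and action spaces with unknown jump rates, the best guarantee we know of is $\widetilde{\mathcal O}(\sqrt T)$ over $T$ episodes, even on a fixed instance. We give a single algorithm whose expected regret is $\mathcal O(\log T)$ on **every** instance, with no gap, margin, uniqueness or reachability condition. The algorithm isolates each switching time in a time bin and locates it through a suitable derivative of the gap. We also prove that $\log T$ cannot be improved. Finally, for every $\eta>0$, we exhibit a fixed instance on which playing the optimal policy of the estimated model has regret $\Omega(T^{1/2-\eta})$, even when samples are free.

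## 1 Introduction

Continuous-time MDPs describe queues, inventories and other systems in which random events trigger decisions. An operator who runs such a system repeatedly up to a deadline, without knowing its event rates, faces an episodic reinforcement learning problem. Gao and Zhou [1] formulated this problem for finite state and action spaces and showed that its worst-case regret is of order $\sqrt T$, up to logarithms.

In discrete time, a fixed instance can be learned much faster, with regret $\mathcal O(\log T)$ [4, 5]. The same holds for irreducible continuous-time MDPs under the average-reward criterion [2]. To our knowledge, the episodic continuous-time case has remained open. It was not even known whether some algorithm has regret $o(T^\alpha)$ for all $\alpha>0$ on all instances, which is the standing hypothesis of Lai–Robbins lower bounds.

The obstacle is that the learner must choose real-valued switching times, near which the action gap is arbitrarily small. Two action values may also meet to high order. If their difference behaves like $(h-1)^3$, a model error $\theta$ can move the crossing by $\theta^{1/3}$. Finally, an action may be optimal at a single instant. An optimal policy then never samples it, although an arbitrarily small change in its rates would make it useful.

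Our time bins resemble those of Guo, Iverson, Wijetunga and Chang [3]. They treat the physical time of a decision epoch as a one-dimensional context, cut the time axis into bins, and exploit regularity inside each bin. For models that vary in a Lipschitz way with time, the bins must shrink and the regret is of order $T^{2/3}$. With time-invariant rates, the action values are piecewise analytic in time. A bin then only has to isolate one switch, so its width need not shrink and it introduces no bias. Appendix A discusses further related work and the sources of our tools.

**Our Contributions.** We make three contributions.

First, in Section 3.1, we construct a countable family of *switching templates*, each of which turns estimated rates into a policy. On every instance, some template has loss quadratic in the estimation error, however degenerate the switches are.

Second, in Sections 3.2 and 3.3, we show how to find such a template at logarithmic cost. This gives $\mathcal O(\log T)$ regret on every instance (Theorem 1).

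Third, in Section 3.4, we use a reduction to a contextual bandit over time, as in [3], to prove lower bounds (Theorem 2). The rate $\log T$ is optimal, its constant cannot be locally bounded, and plug-in policies can have polynomial regret on a fixed instance.

## 2 Preliminary and Problem Statement

Let $\mathcal S$ and $\mathcal A$ be finite, of sizes $S$ and $A$, and let $\mathcal Z=\mathcal S\times\mathcal A$. An episode starts in state $x_0$ and lasts $H$ time units. We write $h\in[0,H]$ for the time **remaining**.

At the start and after every jump, the learner sees the state $x$ and selects an action $a$. While the pair $z=(x,a)$ is held, reward accrues at rate $r(z)$ and jumps to $y$ occur at rate $q(y|z)$. Jumps with $y=x$ are allowed and are also decision epochs. If $\lambda(z)=\sum_y q(y|z)$ is the same for all $z$, the decision epochs form a homogeneous Poisson process, but we do not require this.

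**Assumption 1.** The reward rates $r(z)\in[0,1]$ are known. The unknown rates $q$ lie in $\mathcal Q=[0,\Lambda]^{\mathcal Z\times\mathcal S}$, where $\Lambda$ is known.

This class contains the one studied in [1].

**Bellman Equations.** A policy is a measurable family of distributions $\pi(\cdot|h,x)$ on $\mathcal A$. Its values solve

$$\partial_h Q^\pi_h(z)=r(z)+\sum_y q(y|z)\big[V^\pi_h(y)-Q^\pi_h(z)\big],\qquad Q^\pi_0=0,\tag{1}$$

where $V^\pi_h(x)=\sum_a\pi(a|h,x)Q^\pi_h(x,a)$. The optimal values $Q^\star$ are the unique solution of (1) with $V^\star_h(x)=\max_aQ^\star_h(x,a)$, and a policy that is greedy for $Q^\star$ is optimal [1, Section 2.1].

Write $v^\pi(q)=V^\pi_H(x_0)$ and $v^\star(q)=V^\star_H(x_0)$, omitting $q$ for the true rates. The *loss* of $\pi$ is $\ell(\pi)=v^\star-v^\pi$. Its *occupancy* $\mu^\pi(z)$ is the expected time it spends in $z$ during an episode. A pair is *reachable* if it has positive occupancy under some policy, or equivalently under the uniform policy.

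The learner chooses $\pi_t$ from the data of earlier episodes, and its regret is

$$R_T=\mathbb E\sum_{t=1}^T\ell(\pi_t).$$

For a collection of episodes, let $W(z)$ be the time spent in $z$ and $N(z,y)$ the number of jumps from $z$ to $y$. We estimate

$$\hat q(y|z)=\min\{\Lambda,\,N(z,y)/W(z)\},$$

with $\hat q(y|z)=0$ when $W(z)=0$. Constants $C$, and those hidden in $\mathcal O(\cdot)$, may depend on the instance but never on $T$.

## 3 Main Algorithms and Results

The upper bound is built in three steps.

- **Step 1. Isolating the switches.** Some optimal policy switches finitely often. With enough bins, each switch has a bin of its own, where it is the simple root of a derivative of a gap.
- **Step 2. Making the loss quadratic.** A simple root is estimated with error $\mathcal O(t^{-1/2})$ after $t$ episodes. The value is stationary at optimal switching times, so the loss is $\mathcal O(1/t)$.
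- **Step 3. Selecting the bins and derivatives.** We estimate $v^\star$ to vanishing accuracy at logarithmic cost. We then discard candidates whose returns fall short of this estimate.

### 3.1 Switching templates

**Step 1.** A *rule* is a map $d:\mathcal S\to\mathcal A$. While $d$ is in use, (1) is a linear equation for the column vector $(Q,1)$, with a matrix $B_d$ that is affine in $q$.

Fix rules $d_0,\dots,d_n$ and times $0=\tau_0<\tau_1<\dots<\tau_n<\tau_{n+1}=H$. Let $\pi_\tau$ use $d_i$ when $h\in(\tau_i,\tau_{i+1}]$. For $1\le i\le n+1$ and all real $h$, define

$$\big(Q^{(i)}_h,1\big)=e^{(h-\tau_{i-1})B_{d_{i-1}}}\,e^{(\tau_{i-1}-\tau_{i-2})B_{d_{i-2}}}\cdots e^{\tau_1B_{d_0}}\,(0,1),\tag{2}$$

where only the first factor is present for $i=1$. Then $Q^{(i)}$ equals $Q^{\pi_\tau}$ on $[\tau_{i-1},\tau_i]$ and is an entire function of $(h,q,\tau_1,\dots,\tau_{i-1})$. For $z=(x,a)$, set

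$$\varphi_{i,z}(h)=Q^{(i)}_h(x,d_{i-1}(x))-Q^{(i)}_h(x,a).$$

**Lemma 1 (finitely many switches).** There are rules $d_0,\dots,d_n$ and times $0=h_0<\dots<h_{n+1}=H$ with the following properties.

(a) The rule $d_i$ is greedy for $Q^\star$ throughout $[h_i,h_{i+1}]$.

(b) With $\tau=(h_1,\dots,h_n)$, for each $1\le i\le n$ there is a pair $z_i$ such that $\varphi_{i,z_i}(h_i)=0$ and $\varphi_{i,z_i}\not\equiv0$.

This also holds when the action set depends on the state.

The proof is in Appendix B.

A **template** $\sigma$ consists of:

- a number $K$ of closed bins of width $\gamma=H/K$ covering $[0,H]$;
- pairwise disjoint bins $I_1<\dots<I_n$ among these, all contained in $(0,H)$;
- rules $d_0,\dots,d_n$, pairs $z_1,\dots,z_n$, and integers $m_1,\dots,m_n\ge1$.

We allow $n=0$. There are countably many templates.

Given any $q'\in\mathcal Q$, the template computes switching times recursively by

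$$\tau_i(q')=\min\Big\{\max I_i,\ \min_{h\in I_i}\big[h+K\,\big|\partial_h^{m_i-1}\varphi_{i,z_i}(h)\big|\big]\Big\},\tag{3}$$

where $\varphi_{i,z_i}$ is formed from $q'$ and $\tau_1(q'),\dots,\tau_{i-1}(q')$. Write $\pi_\sigma(q')=\pi_{\tau(q')}$.

Clearly $\tau_i(q')\in I_i$. A minimum of uniformly Lipschitz functions is Lipschitz, so induction on $i$ shows that $q'\mapsto\tau(q')$ is Lipschitz on $\mathcal Q$.

The set $Z_\sigma=\{z:\mu^{\pi_\tau}(z)>0\}$ does not depend on $\tau$. Indeed, all $n+1$ time intervals have positive length. Hence $z\in Z_\sigma$ exactly when there are states $x_1,\dots,x_k$ and indices $n=i_0\ge i_1\ge\dots\ge i_k$ such that $q(x_{l+1}|x_l,d_{i_l}(x_l))>0$ for all $l<k$ and $z=(x_k,d_{i_k}(x_k))$.

Let $q^\sigma$ agree with $q$ on the rows indexed by $Z_\sigma$ and be zero on the other rows. Put $\ell_\sigma=\ell(\pi_\sigma(q^\sigma))$, and call $\sigma$ **exact** if $\ell_\sigma=0$.

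**Lemma 2.** Every instance has an exact template.

*Proof.* Call $Z\subseteq\mathcal Z$ *closed* if it contains a pair at $x_0$, and contains a pair at $y$ whenever $q(y|z)>0$ for some $z\in Z$. A closed set defines a restricted MDP. Choose an inclusion-minimal closed set $Z$ whose restricted MDP has optimal value $v^\star$.

Apply Lemma 1 to this restricted MDP, and extend the rules arbitrarily to the remaining states. The resulting policy is optimal. Its pairs of positive occupancy form a closed subset of $Z$ whose restricted value is $v^\star$. By minimality, this subset is all of $Z$.

Let $m_i$ be the order of the zero of $\varphi_{i,z_i}$ at $h_i$. Then $\psi_i=\partial_h^{m_i-1}\varphi_{i,z_i}$ has a simple zero at $h_i$. For large $K$, we can choose disjoint bins $I_i\ni h_i$ inside $(0,H)$ on which $K|\psi_i(h)|\ge|h-h_i|$. These data form a template $\sigma$ with $Z_\sigma=Z$.

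Since $Z$ is closed and the rules select pairs of $Z$ at its states, the $Z$-coordinates of (2) depend only on the rows of $q$ indexed by $Z$. They are therefore unchanged when $q$ is replaced by $q^\sigma$. On $I_i$ we have $h+K|\psi_i(h)|\ge h_i$, with equality at $h_i$. Induction in (3) now gives $\tau_i(q^\sigma)=h_i$ for all $i$. ∎

**Step 2.** We first record a standard concentration bound.

**Lemma 3.** Let the policies be chosen adaptively, and fix $z$, $y$ and $u,\delta>0$. The probability that, at some time, both $W(z)\ge u$ and $|\hat q(y|z)-q(y|z)|>\delta$ is at most $2e^{-u\delta^2/(4\Lambda)}$.

*Proof.* We may assume $\delta<\Lambda$, and we drop the arguments $z,y$. For $\eta=\pm\delta/(2\Lambda)$, the process $\exp(\eta N-(e^\eta-1)qW)$ is a nonnegative supermartingale started at $1$.

Clipping does not increase the error, so the event implies $|N-qW|>\delta W$. Since $e^\eta-1-\eta\le\eta^2$, one of the two exponents is then at least $W(|\eta|\delta-\eta^2\Lambda)\ge u\delta^2/(4\Lambda)$. Ville's inequality gives the claim. ∎

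To **run** a template $\sigma$ means to play $\pi_t=\pi_\sigma(\hat q_{t-1})$ in the $t$-th episode of the run. Here $\hat q_{t-1}$ uses only the earlier episodes of that same run. Let $Y_t\in[0,H]$ be the return of the $t$-th episode.

**Lemma 4.** For each template $\sigma$ there is a constant $C_\sigma$ such that a run of length $T\ge16$ satisfies the following, with $\iota=\log T$.

(a) With probability at least $1-C_\sigma/T$,

$$\Big|\sum_{s\le t}Y_s-t(v^\star-\ell_\sigma)\Big|\le C_\sigma\sqrt{t\iota}\qquad\text{for all }t\le T.$$

(b) If $\sigma$ is exact, then $\mathbb E\sum_{t\le T}\ell(\pi_t)\le C_\sigma\iota$.

*Proof.* For $z\in Z_\sigma$, the occupancy $\mu^{\pi_\tau}(z)$ is positive and continuous on the compact box $\prod_iI_i$. It is therefore at least some $\mu_0>0$. By Azuma–Hoeffding, after $t$ episodes we have $W(z)\ge\mu_0t/2$ except with probability $e^{-\mu_0^2t/(2H^2)}$. The other pairs are almost surely never visited, so their estimates stay at zero. Lemma 3 thus gives

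$$\Pr\big(\|\hat q_t-q^\sigma\|_\infty>\delta\big)\le Ce^{-t\delta^2/C}\qquad\text{for all }\delta>0.\tag{4}$$

By (2), the function $f(\tau)=\ell(\pi_\tau)$ is smooth on the open set $\{0<\tau_1<\dots<\tau_n<H\}$, which contains the box. Hence $|\ell(\pi_{t+1})-\ell_\sigma|\le C\|\hat q_t-q^\sigma\|_\infty$. By (4), this is at most $C\sqrt{\iota/t}$ for all $1\le t\le T$, with probability $1-\mathcal O(1/T)$. Summing, and applying Azuma–Hoeffding to $Y_t-v^{\pi_t}$ with a union bound over $t$, proves (a).

If $\sigma$ is exact, the nonnegative function $f$ vanishes at the interior point $\tau(q^\sigma)$. Its gradient therefore vanishes there too. By Taylor's theorem,

$$\ell(\pi_{t+1})\le C\|\hat q_t-q^\sigma\|_\infty^2.$$

By (4), the expectation is at most $C/t$, which proves (b). ∎

### 3.2 The price of exploration

**Step 3.** To reject inexact templates we need a benchmark close to $v^\star$. Their losses are unknown, so the error of the benchmark must tend to zero, while its failure probability must be $\mathcal O(1/T)$. Obtaining this from uniform exploration would take $\omega(\log T)$ episodes. We therefore look for pairs that can be sampled at a vanishing price.

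Let $G_z(c)$ be the increase in the optimal value when a bonus $c>0$ is added to $r(z)$:

$$G_z(c)=\max_\pi\big[c\,\mu^\pi(z)-\ell(\pi)\big].$$

**Lemma 5 (cheap or costly).** Every pair $z$ is of one of two kinds.

- *Costly:* there is $\kappa>0$ such that $\ell(\pi)\ge\kappa\,\mu^\pi(z)$ for all $\pi$.
- *Cheap:* there is $p<\infty$ such that $G_z(c)\ge c^p$ for all sufficiently small $c>0$.

The proof is in Appendix C. The lemma excludes behavior such as $G_z(c)=e^{-1/c}$, and its power bound is what lets a short pilot experiment detect every cheap pair.

### 3.3 The algorithm

Define $b(z)=4\sqrt{\Lambda\iota/W(z)}$ if $W(z)\ge1$, and $b(z)=\Lambda$ otherwise. The confidence set is

$$\mathcal C=\big\{q'\in\mathcal Q:\ |q'(y|z)-\hat q(y|z)|\le b(z)\text{ for all }z,y\big\}.$$

> **Algorithm 1: Template Search**
>
> **Input:** $T\ge16$. Set $\iota=\log T$, $c=1/\log\iota$ and $\varepsilon=c^{1/3}$. Fix a list $\sigma_1,\sigma_2,\dots$, independent of $T$, in which every template appears infinitely often. Halt once $T$ episodes have been played.
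>
> 1. **Pilot.** Play the uniform policy for $\lceil\iota\rceil$ episodes. Let $\tilde q$ be the resulting estimate.
> 2. **Probe.** For each pair $z$, compute $G_z(c)$ in the model $\tilde q$ and call it $\tilde G_z$. If $\tilde G_z\ge\iota^{-1/4}$, let $\pi_z$ be optimal for rates $\tilde q$ and rewards $r+c\mathbf 1_z$. Play $\pi_z$ until these episodes have spent total time at least $\iota/c$ in $z$, but for at most $\lceil\iota^2\rceil$ episodes.
> 3. **Certify.** Play the uniform policy until $\max_{\mathcal C}v^\star-\min_{\mathcal C}v^\star\le\varepsilon$, where $\mathcal C$ uses all data so far. Set $\underline v=\min_{\mathcal C}v^\star$.
> 4. **Search.** For $j=1,2,\dots$, run $\sigma_j$ on fresh data. Abandon it after its $t$-th episode if $\sum_{s\le t}Y_s<t\underline v-j\sqrt{t\iota}$.

The *anytime version* runs Algorithm 1 successively with the inputs $T_i=2^{2^i}$, for $i=2,3,\dots$

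**Theorem 1 (logarithmic regret on every instance).** For every instance $\mathcal M$ satisfying Assumption 1, there is a finite constant $C(\mathcal M)$ such that the anytime version of Algorithm 1 has

$$R_T\le C(\mathcal M)\log T\qquad\text{for all }T\ge2.$$

**Remark 1.** The theorem allows ties on whole intervals, simultaneous switches, contacts of any order, and zero rates. It is a statement about the rate on each fixed instance. The constant is not explicit and can be very large, and Theorem 2(b) shows that no algorithm can make it locally bounded. We assume exact planning and optimization, and make no claim about running time.

**Proof Sketch.** Stage 2 buys time $\iota/c$ in every cheap pair at a price of at most $c$ per unit. It thus costs $\mathcal O(\iota)$ and drives the confidence radii of these pairs to zero. Costly pairs need only a small constant radius, because any value that a policy could gain from their uncertainty is offset by its loss. Stage 3 therefore lasts $\mathcal O(\iota)$ episodes in expectation. Stage 4 stops at an index bounded independently of $T$, and each template tried costs $\mathcal O(\iota)$. Appendix D gives the full proof.

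### 3.4 Lower bounds

**Theorem 2.** For every odd $m\ge1$ there are $\theta_0,c_m>0$ and instances $\mathcal M_\theta$, $|\theta|\le\frac12$, with $m+6$ states, two actions, $H=2$ and rate-one Poisson decision epochs. The parameter enters only through one Bernoulli$(\frac12+\theta)$ coin per episode. The following hold even if every coin is revealed after its episode.

(a) If $m=1$, every algorithm satisfies

$$\limsup_{T\to\infty}\frac{R_T(\mathcal M_\theta)}{\log T}>0\qquad\text{for almost every }\theta\in[-\theta_0,\theta_0].$$

(b) If $m\ge3$, every algorithm satisfies, for all large $T$,

$$\max_{\theta=\pm T^{-1/2}}R_T(\mathcal M_\theta)\ge c_mT^{\frac12-\frac1{2m}}.$$

(c) Let $m\ge3$. Let $\vartheta_t$ be the mean of the first $t$ coins, minus $\frac12$, plus any shift $\xi_t$ independent of the coins, clipped to $[-\frac12,\frac12]$. A learner that plays an optimal policy of $\mathcal M_{\vartheta_t}$ in episode $t+1$ has, for all large $T$,

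$$R_T(\mathcal M_0)\ge c_mT^{\frac12-\frac1{2m}}.$$

The proof is in Appendix E. Part (a) shows that the rate in Theorem 1 is optimal. Since the coins are free, this logarithm is the price of estimating a switching time and does not come from exploration.

Part (c) covers greedy play, deterministic bonuses and independent random perturbations. On the same fixed instance $\mathcal M_0$, Theorem 1 gives logarithmic regret.

## 4 Conclusion

Every finite episodic continuous-time MDP with time-invariant rates can be learned with logarithmic regret by one algorithm, and this order is optimal. Time bins isolate the switches, derivatives of the gaps remove their degeneracy, and a dichotomy for the price of exploration makes the search for the right bins affordable.

Three questions remain open. We do not know whether one algorithm can have both $\mathcal O(\log T)$ regret on each instance and $\widetilde{\mathcal O}(\sqrt T)$ regret in the worst case, and we prove no such worst-case bound for Algorithm 1. We have also not identified the optimal leading constant. Finally, it would be useful to replace the enumeration of templates by an efficient procedure.

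## Appendix Contents

- A. Related Work
- B. Finitely Many Switches (Lemma 1)
- C. The Price Dichotomy (Lemma 5)
- D. Regret Proof (Theorem 1)
- E. Lower Bound Construction (Theorem 2)

## A Related Work

**Logarithmic regret in discrete time.** Gap-dependent bounds [4, 6, 7] use the fact that only finitely many positive gaps exist. The instance-optimal algorithm of [5] assumes finitely many decisions and a unique optimal one. Neither approach applies to a continuum of switching times.

**Continuous-time reinforcement learning.** The closest work is [1], which treats our model in the worst case. In the average-reward setting of [2], stationary policies are optimal, so there are no switching times to learn. Basei et al. [8] obtain regret $\mathcal O(\log T\log\log T)$ for episodic linear-quadratic control, using the regularity of the Riccati equation. Zhao et al. [9] prove variance-dependent square-root bounds for diffusions. The $T^{2/3}$ lower bounds of [3] concern unknown time-varying rewards and are consistent with our theorem.

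**Sources of our tools.** Finiteness of the number of switches is classical. See Miller [10] for continuously adjustable actions and [11] for conewise linear systems. We include a proof because we also need the pairs $z_i$ of Lemma 1(b).

Differentiating to turn a multiple root into a simple one is standard in numerical analysis. Using it at special parameters is a form of Hodges' superefficiency [13], and testing countably many hypotheses in order recalls Cover [14]. A low-confidence pilot followed by a high-confidence test is used in [5, 12]. The benefit of knowing the optimal value is studied in [15], and the restart schedule appears in [16].

The rates $\log T$ and $T^{1/2-1/(2m)}$ in Theorem 2 are those of Goldenshluger and Zeevi [17] for covariate bandits with margin exponent $1/m$. Our construction realizes them with time-invariant rates and finitely many states. The almost-everywhere argument follows Rissanen [18].

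## B Finitely Many Switches (Lemma 1)

The optimality equation has the form $\partial_hQ=\mathcal F(Q)$ with $\mathcal F$ globally Lipschitz. Its solutions are thus unique in both time directions.

**One rule suffices on each side of a point.** Fix $s\in[0,H)$ and form the Picard iterates

$$P^0_h=Q^\star_s,\qquad P^{k+1}_h=Q^\star_s+\int_s^h\mathcal F(P^k_u)\,du.$$

A maximum of finitely many polynomials equals one of them on a right neighborhood of $s$. By induction, each $P^k$ is a polynomial on such a neighborhood. Also $Q^\star_h-P^k_h=\mathcal O((h-s)^{k+1})$. So every coordinate of $Q^\star$ has an asymptotic power series in $h-s$ as $h\downarrow s$.

For each $x$, let $d(x)$ be an available action whose series is lexicographically largest. Then

$$V^\star_h(x)-Q^\star_h(x,d(x))=\mathcal O((h-s)^k)\qquad\text{for every }k.$$

Let $Q^d$ solve the linear equation of the rule $d$ with $Q^d_s=Q^\star_s$. By Grönwall's inequality, $Q^d$ and $Q^\star$ have the same series. Since $Q^d$ is entire, the lexicographic inequalities imply that $d$ is greedy for $Q^d$ on a right neighborhood of $s$. There $Q^d$ solves the optimality equation, so $Q^d=Q^\star$.

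The same argument in the variable $s-h$ gives a greedy rule on a left neighborhood of each $s\in(0,H]$. By compactness, $[0,H]$ splits into finitely many closed intervals, each with a greedy rule.

**Each switch has a witness.** Set $h_0=0$. Given $h_{i-1}<H$, let $d_{i-1}$ be the rule of the interval that covers a right neighborhood of $h_{i-1}$. Let $h_i\le H$ be maximal such that $d_{i-1}$ is greedy on $[h_{i-1},h_i]$. Each step reaches at least the next endpoint of the partition, so the construction terminates. This proves (a).

Suppose $h_i<H$. All functions $\varphi_{i,z}$ are nonnegative at $h_i$. If each were either positive at $h_i$ or identically zero, then $d_{i-1}$ would be greedy for $Q^{(i)}$ slightly beyond $h_i$. Uniqueness would give $Q^{(i)}=Q^\star$ there, contradicting the maximality of $h_i$. This proves (b). ∎

## C The Price Dichotomy (Lemma 5)

We compare $G_z$ with a semialgebraic function, and use two standard facts [19].

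- *Tarski–Seidenberg.* A set defined by a first-order formula in real polynomial inequalities is semialgebraic.
- *Puiseux.* A semialgebraic function $g:(0,\infty)\to[0,\infty)$ either vanishes for all small $c$, or satisfies $g(c)\sim\alpha c^{p}$ as $c\downarrow0$ for some $\alpha>0$ and rational $p$.

Fix $z$ and let $J=SA$. No constant below depends on $c$.

**An integral inequality.** Define the gap $\Delta(h,x,a)=V^\star_h(x)-Q^\star_h(x,a)$. Let $U_c(h,w)\ge0$ be the increase in $Q^\star_h(w)$ caused by the bonus $c\mathbf 1_z$. The increase in $V^\star_h(y)$ is $\max_a(U_c-\Delta)(h,y,a)$, and it is nonnegative. Hence

$$G_z(c)=\max_a\,(U_c-\Delta)^+(H,x_0,a),$$

and subtracting the two optimality equations gives

$$U_c(h,w)=\int_0^he^{-\lambda(w)(h-s)}\Big[c\mathbf 1_{w=z}+\sum_yq(y|w)\max_a\,(U_c-\Delta)^+(s,y,a)\Big]ds.$$

Write $w\to w'$ if $w'=(y,a)$ with $q(y|w)>0$. For a function $D\ge0$, define

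$$\Phi^D_c[u](h,w)=ch\,\mathbf 1_{w=z}+\sum_{w':\,w\to w'}\int_0^h(u-D)^+(s,w')\,ds.$$

The exponential factor and the finitely many positive rates are bounded above and away from zero. A maximum of $A$ nonnegative numbers is within a factor $A$ of their sum. So for some $\rho\in(0,1]$,

$$\rho\,\Phi^\Delta_c[U_c]\le U_c\le\rho^{-1}\Phi^\Delta_c[U_c].\tag{5}$$

**A semialgebraic comparison function.** On each interval of Lemma 1, $\Delta(\cdot,w)$ agrees with an entire function. It is therefore either zero there, or a nonnegative polynomial times a positive continuous function. Consequently there are $\beta\ge1$ and a piecewise polynomial $D\ge0$, with finitely many pieces, such that

$$D\le\Delta\le\beta D.$$

Define

$$u^0_c=0,\qquad u^{k+1}_c=\Phi^D_c[u^k_c],\qquad g(c)=\max_a\,(u^J_c-D)^+(H,x_0,a).$$

Each $u^k_c$ is nonnegative and nondecreasing in both $h$ and $c$. For $\alpha\ge1$ we have $\alpha(u-D)^+\le(\alpha u-D)^+$, so by induction

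$$\alpha\,u^k_c\le u^k_{\alpha c}.\tag{6}$$

Consider the semialgebraic functions of $(c,h)$ that are piecewise polynomial in $h$, with the degree and the number of pieces bounded independently of $c$. This class is closed under sums, differences and positive parts.

It is also closed under integration over $[0,h]$. Indeed, the graph of the integral is defined by a first-order formula: there exist breakpoints and coefficients that represent the integrand away from the breakpoints, and the value is the corresponding explicit sum of polynomial integrals.

Thus every coordinate of every $u^k$ belongs to the class, and $g$ is semialgebraic. It remains to prove that

$$g(c/C)\le G_z(c)\le g(Cc).\tag{7}$$

**The lower inequality.** Put $\beta_k=\beta\rho^{k-J}$, so that $\beta_0\ge\beta_1\ge\dots\ge\beta_J=\beta$. We claim that $U_{\beta_0c}\ge\beta_ku^k_c$ for $0\le k\le J$.

This is clear for $k=0$. If it holds for some $k<J$, then $(U_{\beta_0c}-\Delta)^+\ge\beta_k(u^k_c-D)^+$, because $\Delta\le\beta_kD$. By (5),

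$$U_{\beta_0c}\ge\rho\beta_k\,\Phi^D_c[u^k_c]=\beta_{k+1}u^{k+1}_c.$$

Taking $k=J$ gives $G_z(\beta_0c)\ge\beta g(c)\ge g(c)$.

**The upper inequality.** Here we show that repeated visits to a pair change only the constants. We claim that for each $0\le k\le J$ there is $C_k\ge1$ such that, whenever $B\subseteq\mathcal Z$ has $|\mathcal Z\setminus B|=k$ and $w\notin B$,

$$U_c(h,w)\le u^k_{C_kc}(h,w)+C_k\sum_{w'\in B}\int_0^hU_c(s,w')\,ds.\tag{8}$$

For $k=0$ there is nothing to prove, and we set $C_0=1$. For $k\ge1$, let $B'=B\cup\{w\}$, and bound each term in the right inequality of (5).

- If $w'\in B'$, use $(U_c-\Delta)^+\le U_c$.
- If $w'\notin B'$, the induction hypothesis for $B'$ and the bound $D\le\Delta$ give

$$(U_c-\Delta)^+(s,w')\le\big(u^{k-1}_{C_{k-1}c}-D\big)^+(s,w')+C_{k-1}\sum_{w''\in B'}\int_0^sU_c(s',w'')\,ds'.$$

With $C'=\rho^{-1}(1+JHC_{k-1})$, it follows that

$$U_c(h,w)\le\Big[\rho^{-1}u^k_{C_{k-1}c}(h,w)+C'\sum_{w'\in B}\int_0^hU_c(s,w')\,ds\Big]+C'\int_0^hU_c(s,w)\,ds.$$

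The bracket is nondecreasing in $h$. By Grönwall's inequality, $U_c(h,w)$ is at most $e^{C'H}$ times the bracket. Together with (6), this gives (8) with $C_k=e^{C'H}\max\{\rho^{-1}C_{k-1},\,C'\}$.

Taking $B=\emptyset$ yields $U_c\le u^J_{C_Jc}$. Since $D\le\Delta$, we obtain $G_z(c)\le g(C_Jc)$, and (7) is proved.

**Conclusion.** If $g$ vanishes near zero, then $G_z(\kappa)=0$ for some $\kappa>0$, which says that $z$ is costly. Otherwise $g(c)\sim\alpha c^p$. Then (7) gives $G_z(c)\ge c^{p+1}$ for small $c$, so $z$ is cheap. ∎

## D Regret Proof (Theorem 1)

We use the following form of the simulation lemma.

**Lemma 6.** For reward rates in $[0,2]$, every policy $\pi$ and every $q'\in\mathcal Q$,

$$|v^\pi(q')-v^\pi(q)|\le2HS\sum_z\mu^\pi(z)\max_y|q'(y|z)-q(y|z)|,$$

where the occupancy is taken under $q$.

*Proof.* Let $Q',V'$ be the values of $\pi$ under $q'$. The difference $Q'-Q^\pi$ solves (1) under $q$ with the time-dependent reward rate

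$$\sum_y(q'-q)(y|z)\,\big[V'_h(y)-Q'_h(z)\big].$$

It is thus the expected integral of this rate, and each bracket is at most $2H$ in absolute value. ∎

We first show that Algorithm 1 with input $T$ has regret $\mathcal O(\iota)$. We may assume that $T$ exceeds any instance-dependent constant, since smaller $T$ are absorbed into $C(\mathcal M)$. In particular, Stages 1 and 2 finish before episode $T$, as they use $\mathcal O(\iota^2)$ episodes.

**Stage 1.** Its regret is at most $H\lceil\iota\rceil$.

Let $\mathcal P$ be the event that $|\tilde q(y|z)-q(y|z)|\le\iota^{-1/3}$ for all reachable $z$ and all $y$. The uniform policy has positive occupancy at every reachable pair. The argument for (4) therefore gives

$$\Pr(\mathcal P^c)\le Ce^{-\iota^{1/3}/C}=\mathcal O(\iota^{-2}).$$

**Stage 2.** The event $\mathcal P^c$ contributes $\mathcal O(1)$ to the expected regret of this stage.

On $\mathcal P$, Lemma 6 shows that the value of every policy changes by at most $\zeta=2H^2S\iota^{-1/3}$ when $q$ is replaced by $\tilde q$. This holds both for the reward $r$ and for $r+c\mathbf 1_z$. Hence $|\tilde G_z-G_z(c)|\le2\zeta$.

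A cheap pair thus has $\tilde G_z\ge(\log\iota)^{-p}-2\zeta\ge\iota^{-1/4}$, so it is probed. Moreover, every probed pair satisfies

$$c\,\mu^{\pi_z}(z)-\ell(\pi_z)\ge\tilde G_z-2\zeta\ge\tfrac12\iota^{-1/4}.$$

Since $c\le1$, this implies $\ell(\pi_z)\le c\,\mu^{\pi_z}(z)$ and $\mu^{\pi_z}(z)\ge\frac12\iota^{-1/4}$.

Let $N_z$ be the length that the probe would have without its cap. Conditionally on the pilot, Wald's identity gives

$$\mathbb E[N_z]\,\mu^{\pi_z}(z)\le\iota/c+H.$$

So the probe has expected regret at most $c(\iota/c+H)\le\iota+H$. By Markov's inequality,

$$\Pr(N_z>\iota^2)\le2\iota^{1/4}(\iota/c+H)/\iota^2=\mathcal O(\iota^{-1/2}).$$

Stage 2 therefore costs $\mathcal O(\iota)$. Let $\mathcal W$ be the event that every cheap pair has $W(z)\ge\iota/c$ at its end. We have also shown that $\Pr(\mathcal W^c)=\mathcal O(\iota^{-1/2})$.

**Stage 3.** Let $\mathcal E$ be the event that $q\in\mathcal C$ throughout Stages 1–3. If $W(z)\in[2^i,2^{i+1})$ with $i\ge0$, then $b(z)^2\ge8\Lambda\iota\,2^{-i}$. Lemma 3 with $u=2^i$ bounds the probability of a violation at $(z,y)$ in this range by $2/T^2$. Since $W(z)\le HT$, there are $\mathcal O(\log T)$ ranges. Thus $\Pr(\mathcal E^c)=\mathcal O(1/T)$, and $\mathcal E^c$ contributes $\mathcal O(1)$ to the total regret.

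On $\mathcal E$, Lemma 6 gives, for all $q'\in\mathcal C$ and all $\pi$,

$$|v^\pi(q')-v^\pi(q)|\le4HS\sum_z\mu^\pi(z)\,b(z).\tag{9}$$

We derive two sufficient conditions for Stage 3 to stop on $\mathcal E$.

*(i) In general.* If $b(z)\le\varepsilon/(8H^2S)$ at all reachable pairs, the right side of (9) is at most $\varepsilon/2$, and the stage stops. It suffices that $W(z)\ge C\iota/\varepsilon^2$ at those pairs.

*(ii) On $\mathcal W$.* Every cheap pair has $b(z)\le4\sqrt{\Lambda c}$. Choose one $\kappa$ that is valid for all costly pairs. Once every reachable costly pair has $W(z)\ge C\iota$, it has $b(z)\le\kappa/(4HS^2A)$. The costly pairs then contribute at most $\ell(\pi)$ to (9), so

$$|v^\pi(q')-v^\pi(q)|\le\ell(\pi)+\omega,\qquad\omega=16H^2S\sqrt{\Lambda c}.$$

This gives $v^\pi(q')\le v^\star(q)+\omega$ for every $\pi$. Taking $\pi$ optimal for $q$ gives $v^\star(q')\ge v^\star(q)-\omega$. For large $T$ we have $2\omega\le c^{1/3}=\varepsilon$, so the stage stops.

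By Wald's identity, the uniform policy needs $\mathcal O(u)$ episodes in expectation to spend time $u\ge1$ in every reachable pair. These episodes are independent of Stages 1 and 2. The expected regret of Stage 3 is therefore at most

$$\mathcal O(\iota)+\Pr(\mathcal W^c)\cdot\mathcal O(\iota/\varepsilon^2)+\mathcal O(1)=\mathcal O(\iota),$$

because $\varepsilon^{-2}=(\log\iota)^{2/3}$.

**Stage 4.** Condition on any history that lies in $\mathcal E$ and reaches this stage. Then

$$v^\star-\varepsilon\le\underline v\le v^\star.$$

Let $\sigma$ be an exact template, which exists by Lemma 2. It appears infinitely often in the list, so there is an index $j^\star\ge C_\sigma$ with $\sigma_{j^\star}=\sigma$. This index does not depend on $T$.

By Lemma 4(a), with probability $1-\mathcal O(1/T)$, run $j^\star$ satisfies

$$\sum_{s\le t}Y_s\ge tv^\star-C_\sigma\sqrt{t\iota}\ge t\underline v-j^\star\sqrt{t\iota}\qquad\text{for all }t\le T,$$

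and is never abandoned. All later runs together therefore contribute $\mathcal O(1)$.

Now let $j\le j^\star$. If $\sigma_j$ is exact, its run costs $\mathcal O(\iota)$ by Lemma 4(b), since stopping early only removes nonnegative losses.

If $\sigma_j$ is not exact, then $\varepsilon\le\ell_{\sigma_j}/2$ for large $T$. On the event of Lemma 4(a),

$$\sum_{s\le t}Y_s\le t\underline v-\tfrac12t\,\ell_{\sigma_j}+C_{\sigma_j}\sqrt{t\iota}.$$

The run is then abandoned within $1+4(C_{\sigma_j}+j)^2\iota/\ell_{\sigma_j}^2$ episodes. The complementary event contributes $\mathcal O(1)$.

Summing over the finitely many $j\le j^\star$, Stage 4 costs $\mathcal O(\iota)$.

**The anytime version.** Suppose episode $T$ falls in the block with input $T_i$, where $i>2$. Then $T>T_{i-1}$, and losses are nonnegative, so

$$R_T\le C\sum_{k\le i}\log T_k\le2C\log T_i\le4C\log T.$$

The first block has regret at most $16H$. ∎

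## E Lower Bound Construction (Theorem 2)

### E.1 Hard instance family

Fix an odd $m$. Define $p_0,\dots,p_{m+1}$ and $\eta$ by

$$\frac{d}{dh}\big[h(h-1)^me^{-h}\big]=e^{-h}\sum_{k=0}^{m+1}p_k\frac{h^k}{k!},\qquad\eta=\frac1{2\max_k|p_k|}.$$

Let $H=2$, and give every pair total jump rate $1$. The states are $x_0,x_1,y_1,\dots,y_{m+1}$ and $g_0,g_{1/2},g_1$. The two actions differ only at $x_1$.

- State $x_0$ has reward rate $0$ and jumps to $x_1$.
- State $g_\alpha$ has reward rate $\alpha$ and jumps to itself.
- State $y_k$ has reward rate $\frac12+\eta p_k$ and jumps to $y_{k+1}$, where $y_{m+2}=g_{1/2}$.
- At $x_1$, action 1 has reward rate $\frac12+\eta p_0$ and jumps to $y_1$.
- At $x_1$, action 2 has reward rate $\frac12$. It jumps to $g_1$ with probability $\frac12+\theta$ and to $g_0$ otherwise.

We draw the coin for this last transition in advance for every episode. The policy $\pi_{t+1}$ is then a function of the first $t$ coins and of independent randomness whose law does not depend on $\theta$.

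The probability of exactly $k$ jumps in time $s$ is $e^{-s}s^k/k!$. Integrating the reward rates gives

$$Q^\star_h(x_1,1)=\frac h2+\eta h(h-1)^me^{-h},\qquad Q^\star_h(x_1,2)=\frac h2+\theta\,w(h),$$

where $w(h)=h-1+e^{-h}$. Set

$$F(h)=\frac{\eta h(h-1)^me^{-h}}{w(h)},\qquad\nu(dh)=e^{h-2}w(h)\,dh.$$

The remaining time on arrival at $x_1$ has density $e^{h-2}$ on $(0,2)$. The problem is thus a contextual bandit over time, with loss

$$\ell_\theta(\pi)=\int_0^2\Big[(F-\theta)^+\,\pi(2|h,x_1)+(\theta-F)^+\,\pi(1|h,x_1)\Big]\,d\nu.\tag{10}$$

The real root $F^{1/m}$ is smooth near $h=1$, vanishes there, and has positive derivative there. So there are $\theta_0\in(0,\frac14]$ and $c_m>0$ such that

$$\nu\{\alpha<F<\beta\}\ge c_m\big(\beta^{1/m}-\alpha^{1/m}\big)\qquad\text{for }-\theta_0\le\alpha<\beta\le\theta_0.\tag{11}$$

Below, $c_m$ may decrease from line to line.

Let $\Theta=[-\theta_0,\theta_0]$ and take $\theta<\theta'$ in $\Theta$. Where $F$ lies in the middle half of $[\theta,\theta']$, the integrands of $\ell_\theta$ and $\ell_{\theta'}$ sum to at least $(\theta'-\theta)/4$. By (11), every policy satisfies

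$$\ell_\theta(\pi)+\ell_{\theta'}(\pi)\ge c_1(\theta'-\theta)^2\qquad\text{if }m=1,\tag{12}$$

$$\ell_\theta(\pi)+\ell_{-\theta}(\pi)\ge c_m\theta^{1+1/m}\qquad\text{for }0<\theta\le\theta_0.\tag{13}$$

### E.2 Proof of the theorem

**Part (a).** Let $\hat\theta_t$ be the smallest minimizer on $\Theta$ of the continuous function $\theta'\mapsto\ell_{\theta'}(\pi_{t+1})$. By (12), for $\theta\in\Theta$,

$$\ell_\theta(\pi_{t+1})\ge\frac{c_1}2(\hat\theta_t-\theta)^2.$$

For $\delta>0$, put $a_t(\theta)=\Pr_\theta\big(|\hat\theta_t-\theta|\le\delta/\sqrt t\big)$. Conditioning on all randomness other than the coins gives

$$\int_\Theta a_t(\theta)\,d\theta\le\frac{2\delta}{\sqrt t}\sum_{\omega\in\{0,1\}^t}\max_{\theta\in\Theta}\Pr\nolimits_\theta(\omega)\le C\delta.$$

For the last step, group the sequences by their number of ones. Each of the $t+1$ binomial probabilities is $\mathcal O(t^{-1/2})$, uniformly over success probabilities in $[\frac14,\frac34]$.

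Let $\bar a_T(\theta)$ be the average of $a_t(\theta)$ over $1\le t<T$, with weights proportional to $1/t$. Then $\int_\Theta\bar a_T\le C\delta$, and

$$R_T(\mathcal M_\theta)\ge\frac{c_1}2\,\delta^2\,\big(1-\bar a_T(\theta)\big)\log T.$$

So $\bar a_T(\theta)\to1$ at every $\theta$ for which $R_T(\mathcal M_\theta)=o(\log T)$. By Fatou's lemma, the set of such $\theta$ has measure at most $C\delta$. Letting $\delta\to0$ proves (a).

**Part (b).** Take $\theta=T^{-1/2}\le\theta_0$. The Kullback–Leibler divergence between the laws of at most $T$ coins under $\theta$ and under $-\theta$ is at most $16T\theta^2=16$. By the Bretagnolle–Huber inequality, the two laws have overlap $\sum_\omega\min\{\Pr_\theta(\omega),\Pr_{-\theta}(\omega)\}\ge\frac12e^{-16}$.

Applying (13) in each episode gives

$$R_T(\mathcal M_\theta)+R_T(\mathcal M_{-\theta})\ge c_mT\theta^{1+1/m}=c_mT^{\frac12-\frac1{2m}}.$$

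**Part (c).** Let $\pi$ be optimal for $\mathcal M_\vartheta$ with $\vartheta>0$, and put $u=\min\{\vartheta,\theta_0\}$. By (10), $\pi$ plays action 2 almost everywhere on $\{u/2<F<u\}$. The case $\vartheta<0$ is symmetric. By (11),

$$\ell_0(\pi)\ge c_m\min\{|\vartheta|,\theta_0\}^{1+1/m}.$$

Under $\mathcal M_0$, each possible value of the mean of $t$ coins has probability at most $t^{-1/2}$. An interval of length $\frac14t^{-1/2}$ contains at most $\frac14\sqrt t+1$ such values. Conditioning on $\xi_t$, we find for $t\ge16$ that

$$\Pr\big(|\vartheta_t|>\tfrac18t^{-1/2}\big)\ge\tfrac12.$$

Thus $\mathbb E\,\ell_0(\pi_{t+1})\ge c_mt^{-\frac12-\frac1{2m}}$ for all large $t$. Summing over $t<T$ proves (c). ∎
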